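# A Quasipolynomial Statistical Query Lower Bound for Clustering When Only the Means Are Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Liu showed that a mixture of $k$ translates of one Poincaré distribution can be clustered in polynomial time at polylogarithmic separation, given samples from that distribution and a polynomial relation between the largest and smallest distances. We show that statistical query algorithms need the components to be translates of the *same* distribution, and that knowing each of them is not enough.

We construct equal-weight mixtures in which every component is known exactly up to translation. Each has identity covariance, is strongly log-concave, and has density within a factor $1\pm o(1)$ of a Gaussian density. For any separation $\Delta\ge\sqrt{\log k}$ and any $m$ with $\Delta^{C}\le m\le k$, where $C$ is a constant, the construction uses at most $m$ distinct shapes and has statistical query complexity $k^{\Omega(\log m/\log\Delta)}$. At polylogarithmic separation this reaches $k^{\Omega(\log k/\log\log k)}$. The bound holds even for classifying more than a $k^{-0.9}$ fraction of the points.

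We also give an algorithm running in time $\mathrm{poly}(d)\,k^{O(1+\log m/\log\Delta)}$ in dimension $d$. It applies when $\Delta\ge\log^{1/2+\varepsilon}k$, the distances are polynomially related, and each shape is a bounded perturbation of the Gaussian in $\mathrm{poly}(\Delta)$ known directions. This class contains our construction, so within it the exponent is correct up to a constant factor.

## 1 Introduction

A mixture with $k$ components on $\mathbb R^d$ can be written as
$$\mathcal M=\sum_{i=1}^k w_i\,\mathcal D_i(\mu_i),$$
where $\mathcal D_i$ has mean zero and $\mathcal D_i(\mu_i)$ is its translate by $\mu_i$. We call $\mathcal D_i$ the *shape* of the $i$-th component. In the clustering problem, the means are at pairwise distance at least $\Delta$, and the goal is to tell which samples came from the same component.

Two kinds of algorithms work when $\Delta=\mathrm{poly}\log k$. If the shapes are arbitrary unknown $1$-Poincaré distributions, sum-of-squares methods cluster in quasipolynomial time [HL18, KSS18]. If all shapes equal one $1$-Poincaré distribution from which we can draw samples, the algorithm of Li and Liu [LL22] clusters in polynomial time. It needs $\Delta\ge\log^{1+\varepsilon}k$ and a largest distance of at most $\mathrm{poly}(\Delta)$. For the standard Gaussian shape it needs only $\Delta\ge\log^{1/2+\varepsilon}k$.

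**Known shapes versus identical shapes.** The hypothesis of Li and Liu has two parts: the shapes are *known*, and they are *identical*. Existing superpolynomial lower bounds for separated mixtures concern the first part. For example, in the construction of Diakonikolas, Kane, Pittas and Zarifis [DKPZ23], the shape is a Gaussian that is thin along a secret subspace containing the means. An algorithm that is told the shape can read off this subspace from the covariance.

It is natural to guess that the second part is only a convenience. The algorithm of [LL22] uses the shape to remove the contribution of the noise from the moments. With several known shapes, one might hope to remove each contribution in turn. This leads to the following question.

> *Can a well-separated mixture of Poincaré distributions be clustered in polynomial time if everything except its means is known?*

### 1.1 Our Results

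We show that the answer is no for statistical query (SQ) algorithms, which access the mixture through approximate expectations of bounded functions.

**Theorem 1.1 (informal, see Theorem 2.4).** *There is a constant $C$ with the following property. Let $k$ be large, $\Delta\ge\sqrt{\log k}$, $\Delta^C\le m\le k$ and $d\ge m$. There is a fixed list of at most $k$ shapes on $\mathbb R^d$, at most $m$ of them distinct, for which clustering an equal-weight, $\Delta$-separated mixture of their translates has SQ complexity*
$$k^{\Omega(\log m/\log \Delta)}.$$
*Every shape has identity covariance, is strongly log-concave, and has density within a factor $1\pm1/\Delta$ of the standard Gaussian density. All distances between means are at most $\Delta^5$.*

For $\Delta=\mathrm{poly}\log k$ and $m=k$, the bound is $k^{\Omega(\log k/\log\log k)}$. It is already superpolynomial when $m=(\log k)^{\omega(1)}$. To our knowledge, this is the first superpolynomial lower bound for clustering well-separated mixtures in which only the means are unknown.

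The instances lie very close to the setting of [LL22]. Take $\Delta\ge\log^{1+\varepsilon}k$. If each shape were replaced by the standard Gaussian, the algorithm of Li and Liu would succeed in polynomial time. It would also succeed if each sample came with the name of its shape, because after a harmless rescaling the components of any one shape satisfy all of its hypotheses. Each hard instance is thus an average of easy ones.

Our second result shows that the dependence on the number of shapes is correct for a natural class containing the construction.

**Theorem 1.2 (informal, see Theorem 2.5).** *Suppose that the weights are at least $1/\mathrm{poly}(k)$ and that all distances lie between $\Delta\ge\log^{1/2+\varepsilon}k$ and $\mathrm{poly}(\Delta)\le k$. Suppose also that there are $m$ shapes, each obtained by multiplying the standard Gaussian density by a function, bounded by $2$, of $\mathrm{poly}(\Delta)$ known directions. Then $\mathrm{poly}(k)$ samples can be clustered exactly, with high probability, in time $\mathrm{poly}(d)\cdot k^{O(1+\log m/\log\Delta)}$.*

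Within this class, polynomial time is possible when $m=\Delta^{O(1)}$, and is impossible for SQ algorithms when $m=\Delta^{\omega(1)}$. Our results do not settle the case of a constant number of arbitrary Poincaré shapes, or that of exactly Gaussian shapes with known unequal covariances.

### 1.2 Our Techniques

Since the shapes are public, the secret has to be carried by the means alone. The shapes must cancel the low-order effects of the means without depending on them.

**Moving and reshaping can look alike.** Divide the coordinates into blocks of dimension $\ell$. Shift the standard Gaussian on one block by a small step along a random signed coordinate axis. This multiplies its density by $1+g$, for a function $g$ of typical size at most $\ell^{-1/2}$. Because $g$ is so small, we can also build it into the density of a shape, with a large coefficient of either sign. The effect of a random shift can then be cancelled by a change of shape. This cannot happen with a single shape, whose translates are linearly independent.

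**Cancelling many blocks with two.** To be far from the other means, a mean must take steps in many blocks. We choose a secret set of $N=\mathrm{poly}(\Delta)$ blocks and step in each with probability $u$. This creates an interaction of strength $u^i$ among any $i$ of the secret blocks. A shape that is perturbed on all $N$ blocks could cancel these interactions, but it would reveal the secret.

We instead let each shape involve only *two* blocks, through a factor $1+\theta\, g\otimes g$. Together with the steps taken in the other blocks, this factor contributes a multiple of $\theta u^{i-2}$ to the same interaction. We then mix over many values of $u$, each with its own $\theta$. Markov's inequality for polynomials shows that coefficients of size $\mathrm{poly}(\Delta)$ can cancel all interactions of orders $2$ through $t\approx\log k/\log\Delta$ at once.

**Making the list of shapes uninformative.** The pairs of blocks appearing in the shapes would still reveal the secret set. We therefore superimpose many secret sets, arranged like the lines of an affine plane. The blocks form a grid, and each pair of blocks from different columns lies in exactly one secret set. The list of shapes is then the same for every secret.

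**Few components, far apart.** Independent steps would give too many components. We use $t$-wise independent steps from a Reed–Solomon code instead. This preserves the cancellations, uses only $\Delta^{O(t)}$ means per shape, and keeps the means separated. What remains of the secret appears only in interactions of more than $t$ blocks, and a single query can correlate with very few of these.

### 1.3 Related Work

Quasipolynomial algorithms for polylogarithmic separation were given in [DKS18, HL18, KSS18]. Diakonikolas and Kane [DK24] generalized the implicit moment method of [LL22] and reached separation $O(\sqrt{\log k})$ for Gaussians with comparable distances. Kalavasis, Kothari, Li and Zampetakis [KKLZ26] gave a polynomial time Fourier algorithm for translates of one distribution whose characteristic function decays slowly. These polynomial time algorithms all use a common shape.

For identity covariance Gaussians, Regev and Vijayaraghavan [RV17] proved a superpolynomial sample lower bound for estimating the means at separation $o(\sqrt{\log k})$. That obstacle is statistical. At larger separation, the low-degree lower bounds of [EGV24, CV26] give polynomial gaps, and by [LL22] the gaps cannot be larger than polynomial once $\Delta\ge\log^{1/2+\varepsilon}k$. The closest superpolynomial lower bound is that of [DKPZ23], which builds on [DKS17]. It has an exponent of order $\log k/\log\Delta$, as ours does, but it relies on an unknown covariance matrix.

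Several of our ingredients are standard. Hiding a $t$-wise independent distribution on secret coordinates goes back to the SQ lower bounds for parities [Kea98, BFJ+94]. Chen and Moitra [CM19] used this idea for mixtures of product distributions, where the component laws are unknown. Generating $t$-wise independence from polynomials is due to Joffe [Jof74], and bounding a polynomial by its values on a grid is an argument of Ehlich and Zeller [EZ64]. The new ingredient is the cancellation by a list of shapes that does not depend on the secret. Our algorithm combines the pairwise test of [LL22] with a spectral variant of the difference-of-pairs filter of [DKK+22].

## 2 Formal Problem Setup and Our Results

We write $\gamma$ for the standard Gaussian measure and for its density, in any dimension. Logarithms are natural.

**Definition 2.1.** A distribution on $\mathbb R^d$ is a *$(\zeta,p)$-perturbation* if it has mean zero and density $\rho\cdot\gamma$, where $|\rho-1|\le\zeta$ everywhere and $\rho(x)$ depends only on the projection of $x$ onto a subspace of dimension at most $p$.

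### 2.1 The Lower Bound

**Definition 2.2 (SQ algorithm [Kea98]).** A *query* is a measurable function $\phi:\mathbb R^d\to[-1,1]$. An *oracle of tolerance $\tau$* for $\mathcal M$ answers it with a number within $\tau$ of $\mathbb E_{\mathcal M}[\phi]$. An SQ algorithm is a randomized procedure that accesses $\mathcal M$ only through adaptively chosen queries.

The algorithm may perform unlimited computation and may depend arbitrarily on the list of shapes. In particular, it can sample from every shape and evaluate every shape's density.

**Definition 2.3.** A *clustering rule* is a measurable map $f:\mathbb R^d\to[k]$. Its *accuracy* on an equal-weight mixture with $k'\le k$ components is
$$\max_{\sigma}\ \frac1{k'}\sum_{i=1}^{k'}\ \Pr_{x\sim\mathcal D_i(\mu_i)}[f(x)=\sigma(i)],$$
where $\sigma$ ranges over injections from $[k']$ to $[k]$.

**Theorem 2.4.** *Let $C=10^5$ and let $k$ be sufficiently large. Suppose that $\Delta\ge\sqrt{\log k}$, $\Delta^C\le m\le k$ and $d\ge m$. Set*
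$$T=k^{\log m/(C\log\Delta)}.$$
*There are an integer $k'\in[k^{0.99},k]$, fixed shapes $\mathcal D_1,\dots,\mathcal D_{k'}$ on $\mathbb R^d$, and random means $\mu_1,\dots,\mu_{k'}$ such that the mixture $\mathcal M=\frac1{k'}\sum_i\mathcal D_i(\mu_i)$ has the following properties.*

1. *At most $m$ of the shapes are distinct. Each is a $(1/\Delta,\Delta^{37})$-perturbation with identity covariance. Its density $e^{-V}$ satisfies $(1-1/\Delta)I\preceq\nabla^2V\preceq(1+1/\Delta)I$.*
2. *The means always satisfy $\Delta\le\|\mu_i-\mu_j\|\le\Delta^5$ for all $i\ne j$.*
3. *There is an oracle of tolerance $1/T$ for $\mathcal M$ against which every SQ algorithm making at most $T$ queries fails, in the following sense. If it outputs a clustering rule, the expected accuracy is at most $k^{-0.9}$. If it outputs at most $k$ vectors, the probability that any of them is within $\Delta/3$ of any mean is at most $1/k$.*

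Probabilities and expectations in the third part are over the means and the coins of the algorithm. By the Brascamp–Lieb inequality [BL76], every shape is $(1-1/\Delta)^{-1/2}$-Poincaré. We have not tried to optimize the constants.

### 2.2 A Matching Algorithm

**Theorem 2.5.** *Fix constants $0<\varepsilon\le1/2$ and $K,L\ge1$. Let $k$ be sufficiently large, and suppose that $(\log k)^{1/2+\varepsilon}\le\Delta\le k^{1/K}$. Let $\mathcal M$ be a mixture of at most $k$ components, with weights at least $k^{-K}$ and with all distances between means in $[\Delta,\Delta^K]$. Suppose that each component is a translate of one of $m$ shapes, and that each shape is a $(1,\Delta^K)$-perturbation whose subspace is given.*

*There is an algorithm that, given $k^L$ independent samples and further sample access to $\mathcal M$, partitions those samples exactly by component with probability at least $1-1/k$. It runs in time $\mathrm{poly}(d)\cdot k^{O(1+\log m/\log\Delta)}$, with implied constants depending only on $\varepsilon$, $K$ and $L$.*

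When $\Delta\ge(\log k)^{1/2+\varepsilon}$, the mixtures of Theorem 2.4 satisfy these hypotheses with $K=37$. If $d\le\mathrm{poly}(k)$ and $L$ is large enough, averaging within each part also estimates every mean to within distance $1$. The algorithm uses samples directly, and its time is measured in real arithmetic with eigenvector computations.

### 2.3 Organization

Section 3 collects the facts that we cite. Sections 4 and 5 construct the shapes and the means, and prove the first two parts of Theorem 2.4. Section 6 shows that a query reveals almost nothing about the means, and Section 7 deduces the third part. Section 8 proves Theorem 2.5.

## 3 Preliminaries

For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_p$ are taken with respect to $\gamma$. For vectors and matrices, $\|\cdot\|$ is the Euclidean norm and the operator norm, respectively. The density of $N(y,I)$ relative to $\gamma$ is
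$$L_y(x)=\exp\left(y\cdot x-\|y\|^2/2\right).$$

**Fact 3.1.** *The following statements are classical.*

- *(Gaussian concentration.) If $f$ is $\lambda$-Lipschitz, then $\gamma(|f-\mathbb Ef|>z)\le2e^{-z^2/(2\lambda^2)}$.*
- *(Hypercontractivity.) If $f$ is a polynomial of degree at most $t$, then $\|f\|_4\le3^{t/2}\|f\|_2$.*
- *(Markov.) If $f$ is a univariate polynomial of degree at most $t$, then $\max_{[0,1]}|f'|\le2t^2\max_{[0,1]}|f|$.*

The next two facts are used only in Section 8. Let $h_t(z)$ be the $t$-th Hermite tensor, flattened into a vector and normalized so that its mean under $N(\mu,I)$ is $\mu^{\otimes t}$.

**Fact 3.2 ([LL22, Section 9]).** *We have $\mathbb E_{\gamma}[h_th_t^\top]\preceq t!\,I$. If $v$ is a unit vector and $v\cdot z\ge20\sqrt t$, then $h_t(z)\cdot v^{\otimes t}\ge(0.9\,v\cdot z)^t$.*

**Fact 3.3 ([LL22, Section 10.2]).** *Consider a mixture of at most $k$ identity covariance Gaussians in $\mathbb R^d$ with weights at least $w$. Let $s\ge(\log(k/(w\delta)))^{1/2+\varepsilon'}$ with $0<\varepsilon'<1$. Suppose that all distances between means are at most $\min((k/(w\delta))^2,s^{K'})$. There is a test for pairs of independent samples, using $\mathrm{poly}((kd/(w\delta))^{K'/\varepsilon'})$ time and further samples, such that:*

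- *a pair from one component is accepted with probability at least $1-\delta$;*
- *a pair from components at distance at least $s$ is rejected with probability at least $1-\delta$.*

*No minimum separation is required.*

## 4 Constructing the Shapes

### 4.1 Parameters

In Sections 4 to 7, the quantities $k,\Delta,m,d,T$ are as in Theorem 2.4. Let $B$ be the power of two with $\Delta\le B<2\Delta$. Then $\log k\le B^2$, so $B$ is large, and we freely use inequalities that hold for all large $B$. Set:

| Parameter | Value | Role |
|---|---|---|
| $a$ | $B^{-3}$ | length of a step |
| $n$ | $B^5$ | number of stepping probabilities |
| $N$ | $B^{14}$ | number of columns of blocks |
| $\ell$ | $B^{36}$ | dimension of a block |
| $q$ | $2n\ell$ | alphabet size of the code |
| $r$ | largest power of two at most $m^{1/4}$ | number of blocks per column |

Let $\eta=\ell^{-1/2}=B^{-18}$, and let $u_s=s/n$ for $s\in[n]$. Put $m_0=\binom N2r^2n$. Let $t$ be the largest integer with $m_0q^t\le k$, and put $k'=m_0q^t$.

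**Claim 4.1.** *We have $r\ge N^{400}$, $Nr\ell\le d$, $m_0\le m$, $2\le t\le B^2$ and $k'\ge k^{0.99}$. Moreover, $k\le T\le r^{t/16}$ and $r^t\le e^{B^4}$.*

*Proof.* Since $B\le\Delta^2$, we have $r\ge\Delta^{C/4}/2\ge B^{5600}=N^{400}$. Hence $Nr\ell\le r^2\le d$ and $m_0\le r^3\le m^{3/4}$. Also $k\ge r^4\ge B^{22400}$ and $q\le B^{42}$, so $k'>k/q\ge k^{0.99}$.

From $q^{t+1}>k/m_0\ge k^{1/4}$ we get $t\ge\log k/(200\log B)\ge2$. In the other direction, $t\le\log k\le B^2$, which gives $r^t\le k^t\le e^{B^4}$. Finally, $r\ge m^{1/5}$, so
$$\log r^{t/16}\ge\frac{\log k\,\log m}{32000\log\Delta}\ge\log T\ge\log k.\qquad\square$$

We arrange $Nr\ell$ of the coordinates of $x\in\mathbb R^d$ into *blocks* $x_{c,b}\in\mathbb R^\ell$, indexed by a *column* $c\in[N]$ and an element $b\in\mathbb F_r$. The remaining coordinates will be independent standard Gaussians in every component.

### 4.2 The Effect of a Random Step

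Call the elements of $Y=\{\pm ae_1,\dots,\pm ae_\ell\}\subset\mathbb R^\ell$ *steps*. For $z\in\mathbb R^\ell$, define
$$g(z)=\frac1{2\ell}\sum_{y\in Y}L_y(z)-1=\frac1\ell\sum_{j=1}^\ell\left(e^{-a^2/2}\cosh(az_j)-1\right).$$
Then $\mathbb Eg=0$ and $\|g\|_2^2=(\cosh(a^2)-1)/\ell\le\eta^2$. Since $g$ is unbounded, we need a clipped version to use in a density.

**Lemma 4.2.** *There is an even $C^2$ function $\tilde g:\mathbb R^\ell\to\mathbb R$ with $\mathbb E\tilde g=0$ and $\|\tilde g-g\|_1\le e^{-B^5}$, such that $|\tilde g|$, $\|\nabla\tilde g\|$ and $\|\nabla^2\tilde g\|$ are everywhere at most $4\eta$.*

*Proof.* Fix an odd $C^2$ function $\chi:\mathbb R\to[-2,2]$ that is the identity on $[-1,1]$ and has $|\chi'|\le1$ and $|\chi''|\le2$. Define
$$g_1(z)=\frac1\ell\sum_{j=1}^\ell\left(e^{-a^2/2}\cosh\chi(az_j)-1\right),\qquad g_2=\eta\,\chi(g_1/\eta),\qquad\tilde g=g_2-\mathbb Eg_2 .$$
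These functions are even. We have $|g_1|\le3$, $\|\nabla g_1\|\le4a\eta$ and $\|\nabla^2g_1\|\le12a^2\eta^2$. Therefore $|g_2|\le2\eta$, $\|\nabla g_2\|\le4a\eta$ and $\|\nabla^2g_2\|\le32a^2\eta+12a^2\eta^2$. The pointwise bounds follow.

The functions $g_1$ and $g$ agree unless some $|z_j|$ exceeds $1/a$. This event has probability $p\le2\ell e^{-B^6/2}$. By Cauchy–Schwarz, $|\mathbb Eg_1|=|\mathbb E(g_1-g)|\le4\sqrt p\le\eta/2$. Gaussian concentration now gives $\gamma(|g_1|>\eta)\le2e^{-B^6/128}$.

Thus $g_2=g$ outside a set of measure $3e^{-B^6/128}$. Since $\|g_2-g\|_2\le3\eta$ and $\mathbb Eg=0$, we conclude that
$$\|\tilde g-g\|_1\le2\|g_2-g\|_1\le6\eta\left(3e^{-B^6/128}\right)^{1/2}\le e^{-B^5}.\qquad\square$$

### 4.3 Choosing the Coefficients

The next lemma provides the cancellation. What matters is that the coefficients have size polynomial in $B$, although they solve a Vandermonde system of degree about $t$.

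**Lemma 4.3.** *There are real numbers $\theta_1,\dots,\theta_n$ with $|\theta_s|\le8B^{33}$ such that*
$$\sum_{s=1}^n\left[\binom{N-i}2u_s^i+\binom i2\theta_s\,u_s^{i-2}\right]=0\qquad\text{for all }2\le i\le t.\tag{1}$$

*Proof.* Write $\|\cdot\|_\infty$ for the supremum norm on $[0,1]$. Given a polynomial $f$ of degree at most $t-2$, let $F$ satisfy $F''=f$ and $F(0)=F'(0)=0$. Define the linear functional
$$\Lambda(f)=-\sum_{s=1}^n\left[\Big(N-u\tfrac{d}{du}\Big)\Big(N-1-u\tfrac d{du}\Big)F\right](u_s).$$
We have $\|F\|_\infty\le\|f\|_\infty$, and the operator $u\frac d{du}$ does not increase degrees. Two applications of Markov's inequality give
$$|\Lambda(f)|\le n(N+2t^2)^2\|f\|_\infty\le4nN^2\|f\|_\infty .$$

Every point of $[0,1]$ is within $1/n$ of some $u_s$. Hence $\|f\|_\infty\le\max_s|f(u_s)|+(2t^2/n)\|f\|_\infty$. As $2t^2/n\le1/2$, we obtain
$$|\Lambda(f)|\le8nN^2\max_s|f(u_s)|.$$
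By the Hahn–Banach theorem in $(\mathbb R^n,\ell_\infty)$, we can write $\Lambda(f)=\sum_s\theta_sf(u_s)$ with $\sum_s|\theta_s|\le8nN^2=8B^{33}$. Taking $f=i(i-1)u^{i-2}$, for which $F=u^i$, gives (1). $\square$

### 4.4 The List of Shapes

Let $E\subset[N]$ be a pair of columns, let $\beta\in\mathbb F_r^E$ select one block in each of them, and let $s\in[n]$. Define $\mathcal D_{E,\beta,s}$ by the density
$$\gamma(x)\Big(1+\theta_s\prod_{c\in E}\tilde g(x_{c,\beta_c})\Big).$$

**Claim 4.4.** *These shapes satisfy the first part of Theorem 2.4.*

*Proof.* There are $m_0\le m$ triples $(E,\beta,s)$. Write the density as $\gamma\cdot(1+w)$. The function $w$ depends on $2\ell\le\Delta^{37}$ coordinates. Each of $|w|$, $\|\nabla w\|$ and $\|\nabla^2w\|$ is at most $4\cdot8B^{33}(4\eta)^2\le B^{-2}$. Therefore $|w|\le1/\Delta$ and
$$\|\nabla^2\log(1+w)\|\le2B^{-2}+4B^{-4}\le1/\Delta .$$

A monomial of degree at most $2$ has degree at most $1$ in one of the two selected blocks. Since $\tilde g$ is even and has mean zero, $w$ is orthogonal to every such monomial. So the density has total mass one, mean zero and identity covariance. $\square$

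## 5 Constructing the Means

### 5.1 Separated Patterns

Identify the additive group of $\mathbb F_q$ with $G_1\times G_2$, where $|G_1|=n$ and $|G_2|=2\ell$. This is possible because $n$ and $\ell$ are powers of two. Label the elements of $G_1$ by $1,\dots,n$, and those of $G_2$ by the steps.

For $z=(z_1,z_2)\in\mathbb F_q$, let $\mathrm{step}_s(z)$ be the label of $z_2$ if the label of $z_1$ is at most $s$, and let it be $0$ otherwise. For uniform $z$, this is a uniformly random step with probability $u_s$, and zero otherwise. Hence
$$\mathbb E_z\left[L_{\mathrm{step}_s(z)}-1\right]=u_s\,g.\tag{2}$$

Fix distinct nonzero $\omega_1,\dots,\omega_N\in\mathbb F_q$. We will also choose *offsets* $o_{E,s,c}\in\mathbb F_q$. Given a pair $E$, an index $s\in[n]$ and a polynomial $P\in\mathbb F_q[X]$ of degree less than $t$, define the *pattern* $(y_1,\dots,y_N)$ of $(E,s,P)$ by
$$y_c=0\quad(c\in E),\qquad y_c=\mathrm{step}_s\big(\omega_cP(\omega_c)+o_{E,s,c}\big)\quad(c\notin E).$$
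Whatever the offsets are, when $P$ is uniform, any $t$ of the arguments of $\mathrm{step}_s$ are independent and uniform.

**Lemma 5.1.** *The offsets can be chosen so that every pattern is nonzero in at least $B^9/8$ columns, and the patterns of any two distinct triples differ in at least $B^9/8$ columns.*

*Proof.* Choose the offsets independently and uniformly, so that different columns are independent. Let $y$ and $y'$ be the patterns of distinct triples $(E,s,P)$ and $(E',s',P')$. For each $c\notin E$, we have $\Pr[y_c\ne0]\ge1/n$.

Suppose first that $(E,s)\ne(E',s')$. For $c\notin E\cup E'$, the entries $y_c$ and $y'_c$ are independent. They differ with probability at least $\frac1n(1-\frac1{2\ell})\ge\frac1{2n}$.

Suppose instead that $(E,s)=(E',s')$. Then $X(P-P')$ is a nonconstant polynomial of degree at most $t$. It takes a value in $G_1\times\{0\}$ at no more than $tn$ of the points $\omega_c$. In every other column outside $E$, the two arguments of $\mathrm{step}_s$ have different second coordinates, so $y_c\ne0$ implies $y_c\ne y'_c$.

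We have $N-4-tn\ge N/2$. So each count in the lemma is at least a sum of independent indicators with total mean at least $N/(4n)=B^9/4$. By the Chernoff bound, it falls below $B^9/8$ with probability at most $e^{-B^9/32}$. There are at most $k^2\le e^{2B^2}$ counts, and a union bound finishes the proof. $\square$

We fix such offsets from now on. They need not be hidden from the algorithm.

### 5.2 Placing the Patterns

A *transversal* is a vector $S\in\mathbb F_r^N$, viewed as a choice of one block in each column. We write $x_S=(x_{c,S_c})_{c\in[N]}$.

Fix distinct $\alpha_1,\dots,\alpha_N\in\mathbb F_r$. A *line* is a polynomial $A\in\mathbb F_r[X]$ of degree at most $1$. The *secret* is a tuple $\pi=(\pi_1,\dots,\pi_N)$ of independent uniformly random permutations of $\mathbb F_r$. It assigns to each line the transversal
$$S^A=\big(\pi_c(A(\alpha_c))\big)_{c\in[N]}.$$
For every secret, each block belongs to exactly $r$ of these $r^2$ transversals. Any two blocks in different columns belong to exactly one.

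The components of the mixture are indexed by the $k'$ tuples $(E,\beta,s,P)$. The component with this index has shape $\mathcal D_{E,\beta,s}$, which does not depend on $\pi$. To define its mean, let $A$ be the unique line with $S^A_c=\beta_c$ for both $c\in E$, and let $y$ be the pattern of $(E,s,P)$. The mean equals $y_c$ on the block $(c,S^A_c)$ for each $c$, and is zero elsewhere. We denote the resulting equal-weight mixture by $\mathcal M_\pi$.

**Claim 5.2.** *The means satisfy the second part of Theorem 2.4.*

*Proof.* Distinct elements of $Y\cup\{0\}$ are at distance at least $a$. Two components on the same line have distinct triples $(E,s,P)$, so their means differ in at least $B^9/8$ blocks. Transversals of different lines share at most one block, so means on different lines differ in at least $B^9/8-1$ blocks.

In both cases the squared distance is at least $a^2(B^9/8-1)\ge B^2\ge\Delta^2$. Every distance is at most $2a\sqrt N=2B^4\le\Delta^5$. $\square$

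## 6 Hiding the Means from a Query

For $J\subseteq[N]$, call a function of $z=(z_1,\dots,z_N)\in(\mathbb R^\ell)^N$ *$J$-pure* if it depends only on $(z_c)_{c\in J}$ and integrates to zero against $\gamma$ in each of these arguments. An example is $g_J(z)=\prod_{c\in J}g(z_c)$.

### 6.1 Low-Order Interactions Cancel

Consider the components on one line, and temporarily replace $\tilde g$ by $g$. Each mean vanishes on the two blocks where its shape is perturbed. So the average density of these components, relative to $\gamma$, becomes $H(x_{S^A})$, where
$$H(z)=\mathop{\mathbb E}_{E,s,P}\Big[\big(1+\theta_s\,g_E(z)\big)\prod_{c\notin E}L_{y_c}(z_c)\Big].$$
Here $E,s,P$ are uniform, and $y$ is their pattern. The function $H$ depends on neither the line nor the secret.

**Lemma 6.1.** *There is a constant $\kappa$ such that*
$$H(z)=1+\kappa\sum_{c=1}^Ng(z_c)+\sum_{|J|>t}H_J(z),$$
*where each $H_J$ is $J$-pure and has $\|H_J\|_2\le1$.*

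*Proof.* Fix $(E,s,P)$, write $L_{y_c}=1+(L_{y_c}-1)$, and expand the product. The term indexed by $J$ is
$$\prod_{c\in J}(L_{y_c}-1)\quad\text{if }J\cap E=\emptyset,\qquad\quad\theta_s\,g_E\prod_{c\in J\setminus E}(L_{y_c}-1)\quad\text{if }E\subseteq J,$$
and it is zero otherwise. This term is $J$-pure. Its norm is at most $1$, because $\|L_{y_c}-1\|_2^2\le e^{a^2}-1\le1$ and $\|\theta_sg_E\|_2\le8B^{33}\eta^2\le1$. Let $H_J$ be its average over $(E,s,P)$.

Now suppose that $|J|=i\le t$. We average over $P$ first. By $t$-wise independence and (2), each factor $L_{y_c}-1$ becomes $u_sg$. There are $\binom{N-i}2$ pairs $E$ disjoint from $J$, and $\binom i2$ pairs contained in $J$. Therefore
$$H_J=\frac{g_J}{n\binom N2}\sum_{s=1}^n\left[\binom{N-i}2u_s^i+\binom i2\theta_su_s^{i-2}\right].$$
This equals $1$ for $i=0$, and a fixed multiple of $g_J$ for $i=1$. By (1), it vanishes for $2\le i\le t$. $\square$

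### 6.2 High-Order Interactions Are Hard to Find

**Lemma 6.2.** *Let $W=\sum_{|J|>j}W_J$, where each $W_J$ is $J$-pure and has $\|W_J\|_2\le1$. Let $S$ be a uniformly random transversal. Then every $\phi\in L^2(\mathbb R^d,\gamma)$ satisfies*
$$\Big(\mathbb E_S\,\langle\phi,W(x_S)\rangle^2\Big)^{1/2}\le r^{-j/4}\|\phi\|_2 .$$

*Proof.* For $J\subseteq[N]$ and $\beta\in\mathbb F_r^J$, consider the functions of the blocks $(x_{c,\beta_c})_{c\in J}$ that integrate to zero in each block. Let $\phi_{J,\beta}$ be the orthogonal projection of $\phi$ onto this space. Different pairs $(J,\beta)$ give different sets of blocks, and hence orthogonal spaces. Thus $\sum_{J,\beta}\|\phi_{J,\beta}\|_2^2\le\|\phi\|_2^2$.

For every $S$, we have $|\langle\phi,W(x_S)\rangle|\le\sum_{|J|>j}\|\phi_{J,S|_J}\|_2$. By the Minkowski and Cauchy–Schwarz inequalities, the left side in the lemma is at most
$$\sum_{|J|>j}r^{-|J|/2}\Big(\sum_\beta\|\phi_{J,\beta}\|_2^2\Big)^{1/2}\le\Big(\sum_{i>j}\binom Nir^{-i}\Big)^{1/2}\|\phi\|_2\le(N/r)^{j/2}\|\phi\|_2 .$$
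The lemma follows because $N\le\sqrt r$. $\square$

### 6.3 An Answer That Ignores the Secret

Define
$$v(\phi)=\Big\langle\phi,\ 1+\frac\kappa r\sum_{c,b}g(x_{c,b})\Big\rangle .$$
This number does not depend on $\pi$.

**Corollary 6.3.** *Every query $\phi$ satisfies $\mathbb E_\pi\big|\mathbb E_{\mathcal M_\pi}[\phi]-v(\phi)\big|\le2T^{-4}$.*

*Proof.* Replacing $\tilde g$ by $g$ changes the relative density of any component, in $L^1(\gamma)$, by at most
$$|\theta_s|\,\big(\|\tilde g\|_1+\|g\|_1\big)\,\|\tilde g-g\|_1\le8B^{33}e^{-B^5}\le e^{-B^4}\le r^{-t}.$$
After this replacement, the relative density of the mixture is $r^{-2}\sum_AH(x_{S^A})$. Each block lies on $r$ of the transversals, so Lemma 6.1 gives
$$\Big\langle\phi,\ r^{-2}\sum_AH(x_{S^A})\Big\rangle=v(\phi)+r^{-2}\sum_A\Big\langle\phi,\sum_{|J|>t}H_J(x_{S^A})\Big\rangle .$$
For each fixed line $A$, the transversal $S^A$ is uniformly random. By Lemma 6.2, the last term has expected absolute value at most $r^{-t/4}$. Finally, $r^{-t}+r^{-t/4}\le2T^{-4}$ by Claim 4.1. $\square$

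## 7 Putting Everything Together

Corollary 6.3 lets the oracle give answers that are independent of the secret. It remains to show that an output which is independent of the secret is useless.

We will use the following observation twice. Fix a component $(E,\beta,s,P)$, and let $S$ be its transversal. Its pattern is deterministic, and its line depends only on $(\pi_c)_{c\in E}$. Hence the entries $S_c$ for $c\notin E$ are independent and uniform.

**Lemma 7.1.** *A fixed clustering rule has expected accuracy at most $2k^{-0.96}+2/k$ on $\mathcal M_\pi$.*

*Proof.* Let $\Omega_1,\dots,\Omega_k$ be the cells of the rule, and put $p_b=\gamma(\Omega_b)$. Let $j=\lceil4\log k/\log r\rceil$, so that $r^{-j/4}\le1/k$.

Fix a component $i$, with pair $E$, pattern $y$ and transversal $S$. Its density relative to $\gamma$ is at most $2\prod_{c\notin E}L_{y_c}(x_{c,S_c})$. Expand this product into the terms $\prod_{c\in J}(L_{y_c}-1)$. Let $W^{\le}$ be the sum of the terms with $|J|\le j$, and let $W^>$ be the sum of the rest.

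Since $a$ is small, $\|L_{y_c}-1\|_{100}\le1$. The number of terms in $W^\le$ is at most $N^{j+1}\le N^2k^{0.01}\le k^{0.02}$, using $N^{400}\le r\le k$. Hölder's inequality therefore gives
$$\langle\mathbf 1_{\Omega_b},W^\le\rangle\le k^{0.02}\,p_b^{0.99}.$$
Let $R_i=\max_b|\langle\mathbf 1_{\Omega_b},W^>\rangle|$. The function $W^>$ does not involve the columns in $E$, so Lemma 6.2 applies. It gives $\mathbb ER_i^2\le\sum_bp_b/k^2=1/k^2$.

For every injection $\sigma$, concavity gives $\sum_ip_{\sigma(i)}^{0.99}\le(k')^{0.01}$. The accuracy is therefore at most
$$2k^{0.02}(k')^{-0.99}+\frac2{k'}\sum_iR_i .$$
Take expectations and use $k'\ge k^{0.99}$. $\square$

**Lemma 7.2.** *For a fixed list of at most $k$ vectors, the probability that some vector is within $\Delta/3$ of some mean is at most $k^{-2}$.*

*Proof.* Fix one vector and one component, and let $p$ be the probability that the vector is within $\Delta/3$ of that component's mean. Draw two independent secrets, giving transversals $S,S'$ and means $\mu,\mu'$ for this component. Then $p^2\le\Pr[\|\mu-\mu'\|\le B]$.

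Choose $2B^8$ columns in which the pattern is nonzero. Each of them with $S_c\ne S'_c$ contributes $2B^{-6}$ to $\|\mu-\mu'\|^2$. So $\|\mu-\mu'\|\le B$ forces $S_c=S'_c$ in at least $B^8$ of these columns. This has probability at most $(4/r)^{B^8}\le e^{-2B^8}$.

Thus $p\le e^{-B^8}\le k^{-4}$. A union bound over vectors and components completes the proof. $\square$

*Proof of Theorem 2.4.* The first two parts are Claims 4.4 and 5.2. For the third part, let the oracle answer $v(\phi)$ whenever this is within $1/T$ of $\mathbb E_{\mathcal M_\pi}[\phi]$, and let it give the exact expectation otherwise.

Fix the coins of the algorithm, and consider the run in which every query $\phi$ receives the answer $v(\phi)$. The queries and the output of this run do not depend on $\pi$. By Corollary 6.3, each of these answers is outside the tolerance with probability at most $2T^{-3}$. So the true run coincides with this one except with probability $2T^{-2}\le2k^{-2}$.

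By Lemma 7.1, the expected accuracy is at most $2k^{-0.96}+2/k+2k^{-2}\le k^{-0.9}$. By Lemma 7.2, the probability of approximating any mean is at most $3k^{-2}\le1/k$. Averaging over the coins proves the theorem. $\square$

## 8 Clustering with Few Shapes

We now work under the hypotheses of Theorem 2.5, and the parameters of Section 4 are no longer in force. Let $U$ be the span of the $m$ given subspaces. Its dimension is $d_U\le m\Delta^K$.

The projection of $\mathcal M$ onto $U^\perp$ is exactly a mixture of identity covariance Gaussians, so Fact 3.3 applies there. On $U$, we can afford to write down the moment tensors. We will run one pairwise test on each subspace.

### 8.1 Testing a Pair on the Small Subspace

Set
$$\delta=k^{-2L-2},\qquad t=\left\lceil\frac{\log(5k^2/\delta^2)}{\varepsilon\log\Delta}\right\rceil,\qquad\lambda=\frac{5\,t!}\delta,\qquad n=4(3t\,d_U)^{2t}.$$
Then $t=O(\log k/\log\Delta)$. For large $k$, we have $t\le\log k\le\Delta^{2-2\varepsilon}$. It follows that $\Delta/4\ge20\sqrt t$ and
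$$t!\,(5/\Delta)^{2t}\le(25t/\Delta^2)^t\le\Delta^{-\varepsilon t}\le\delta^2/(5k^2).\tag{3}$$

**Algorithm 1** (test a pair $(X_1,X_1')$ on $U$).

1. Draw further independent pairs $(X_b,X'_b)$ from $\mathcal M$, for $b=2,\dots,n$.
2. For $b\in[n]$, set $Z_b=\mathrm{Proj}_U(X_b-X'_b)/\sqrt2$ and $\Phi_b=h_t(Z_b)$, working in coordinates on $U$. Initialize $R=[n]$.
3. While $\frac1n\sum_{b\in R}\Phi_b\Phi_b^\top$ has top eigenvalue greater than $\lambda$, take a top unit eigenvector $w$. Remove one index $b$ from $R$, chosen with probability proportional to $(w\cdot\Phi_b)^2$.
4. Accept if $1\in R$, and reject otherwise.

Call a pair of samples *matched* if both come from one component. Call it *far* if they come from components $i,j$ with $\|\mathrm{Proj}_U(\mu_i-\mu_j)\|\ge\Delta/\sqrt2$.

**Lemma 8.1.** *Let the input be two independent samples from $\mathcal M$. The probability that they are matched and rejected is at most $\delta$. The probability that they are far and accepted is at most $2\delta$.*

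*Proof.* The $n$ pairs are exchangeable, and Step 3 treats them symmetrically. So it suffices to bound the expected fraction of indices of each kind. Given the two components of a pair, its joint density is at most $4$ times the corresponding Gaussian density.

Let $G$ be the set of matched indices, and let $\Sigma=\frac1n\sum_{b\in G}\Phi_b\Phi_b^\top$. Fact 3.2 gives $\mathbb E\Sigma\preceq4\,t!\,I$. Applying hypercontractivity to each entry of $h_t$ gives
$$\mathbb E_\gamma\|h_t\|^4\le(3^t\,t!\,d_U^t)^2\le n/4 .$$
Hence $\mathbb E\|\Sigma-\mathbb E\Sigma\|_F^2\le1$, and so $\mathbb E\|\Sigma\|\le5\,t!$. Given the data, each of the at most $n$ removals selects a member of $G$ with probability at most $\|\Sigma\|/\lambda$. The expected number of matched indices removed is therefore at most $\delta n$.

Now consider a far index $b$ from components $(i,j)$. Let $v_{ij}$ be the unit vector along $\mathrm{Proj}_U(\mu_i-\mu_j)$. We have $v_{ij}\cdot Z_b\ge\Delta/4$ except with probability $4e^{-\Delta^2/32}\le\delta$. When this holds, Fact 3.2 gives $\Phi_b\cdot v_{ij}^{\otimes t}\ge(\Delta/5)^t$.

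By the stopping rule, at most $n\lambda(5/\Delta)^{2t}$ such indices survive for each $(i,j)$. By (3), the total over all $(i,j)$ is at most $\delta n$. Adding the exceptional indices gives the second bound. $\square$

### 8.2 Combining the Two Tests

*Proof of Theorem 2.5.* Given a pair of samples, run Algorithm 1. Also run the test of Fact 3.3 on their projections onto $U^\perp$, with
$$s=\Delta/\sqrt2,\qquad w=k^{-K},\qquad\varepsilon'=\varepsilon/2,\qquad K'=2K$$
and the same $\delta$. Its hypotheses hold for large $k$, since $\log(k/(w\delta))=O(\log k)$ and all distances are at most $\Delta^K\le\min(k,s^{2K})$. A test on a zero-dimensional subspace is skipped. Declare that the two samples belong together if neither test rejects.

Two distinct means are at distance at least $\Delta/\sqrt2$ after projection onto $U$ or after projection onto $U^\perp$. By Lemma 8.1 and Fact 3.3, the declaration is therefore wrong with probability at most $5\delta$. Apply this procedure to every pair among the $k^L$ given samples. All declarations are correct except with probability $5\delta k^{2L}\le1/k$, and they then determine the partition.

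The test on $U^\perp$ takes time $\mathrm{poly}(d,k)$. After the projections, Algorithm 1 takes time
$$(3t\,d_U)^{O(t)}=(m\Delta)^{O(\log k/\log\Delta)}=k^{O(1+\log m/\log\Delta)}.\qquad\square$$

**Remark 8.2.** With $U=\mathbb R^d$, Algorithm 1 uses no information about the shapes beyond the bound on their densities. On the instances of Theorem 2.4 with $d=m$ and $\Delta\ge(\log k)^{1/2+\varepsilon}$, it then runs in time $T^{O(1)}$. So on these instances, an SQ algorithm that knows every shape is at most polynomially faster than an algorithm that knows none of them.
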